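# Strong Thinning of General Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained on very small fragments of its inputs should behave somewhat like a generative model. Wager, Fithian and Liang made this precise for linear features and Lévy processes with finitely many jumps. We remove both restrictions, give a necessary and sufficient condition for the limiting loss to have a unique minimizer, and obtain the sharp rate of convergence in the thinning fraction and the number of pseudo-examples. We then compare thinning with the generative fit when each class has one topic. Every level of thinning has strictly smaller asymptotic variance than ordinary logistic regression. For generic topics, however, the limit is fully efficient only when the process is built from Brownian and Poisson coordinates.

## 1 Introduction

Deleting words at random from a document produces shorter documents on the same subject, and these can serve as extra training data. Wager, Fithian and Liang (2016), henceforth WFL, placed this device in a general setting. An input is the value $X=A_T$ of a Lévy process. A pseudo-example $\tilde X$ is a draw of $A_{\alpha T}$ given $A_T$, for a fraction $\alpha\in(0,1)$. One fits logistic regression to $B$ pseudo-examples per input and obtains coefficients $\hat\beta(\alpha,B)$.

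Their strong thinning theorem describes the extreme case of this procedure. Suppose that the feature map is the identity and that the process has finitely many jumps in expectation. They show that $\lim_{\alpha\to0}\lim_{B\to\infty}\hat\beta(\alpha,B)$ minimizes a convex loss, which they interpret in generative terms.

**From the first jump to the jump measure.** The loss of WFL is built from the expected number of jumps and the law of the first jump. Neither is usable for the Gamma process, one of their own main examples, which jumps infinitely often in every time interval. We instead condition on all the jump sizes. Thinning then keeps each jump independently with probability $\alpha$, and the interactions between retained jumps contribute only $O(\alpha^2)$ to the loss, however many jumps there are.

**Overview of results.** First, Theorem 3 identifies the strong thinning limit with no restriction on jump activity and for any smooth feature map of polynomial growth. It gives the exact condition for a unique limiting minimizer $\hat\beta_0$, and it replaces the iterated limit by the joint estimate
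$$\hat\beta(\alpha,B)=\hat\beta_0+O(\alpha)+O_P\big((\alpha B)^{-1/2}\big).$$
Neither error term can be improved. For linear features, the convergence in $\alpha$ needs no assumption beyond finiteness of the limiting loss and uniqueness of its minimizer.

Second, Theorem 4 computes the asymptotic variance at every $\alpha$ when each class has one topic. Thinning is then consistent and strictly better than ordinary logistic regression, by a factor that can be exponential in $T$. For this model, it addresses the question about intermediate thinning levels that WFL left open.

Third, Theorem 6 determines exactly when the limit is as efficient as generative maximum likelihood. For generic topics, the Gaussian and Poisson cases discussed by WFL, together with their products, are the only ones.

**Related work.** Wager et al. (2013) study feature noising as regularization. Wager et al. (2014) prove generalization bounds for thinned Poisson documents and relate extreme dropout to naive Bayes. Later work uses thinning to split data for inference (Neufeld et al., 2024; Dharamshi et al., 2025). To our knowledge, the theorem of WFL has remained the most general description of the limit $\alpha\to0$.

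Efron (1975) compared the efficiency of logistic regression and a generative fit for Gaussian data. Chen et al. (2020) show that averaging a loss over a group that preserves the data distribution reduces variance. Thinning changes the distribution and discards information, so here the gain from averaging must be weighed against that loss.

Our bridge representation is a case of Kallenberg's (1973) representation of processes with exchangeable increments. Small-time expansions for other functionals of Lévy bridges appear in Figueroa-López and Tankov (2014). The variance comparison rests on Hoeffding's (1948) formula for U-statistics, as in the maximal correlation bound of Dembo et al. (2001). The idea of deducing monotonicity of Fisher information from such bounds comes from Artstein et al. (2004), Madiman and Barron (2007) and Courtade (2016).

## 2 Strong Thinning

### 2.1 Motivating Example: Thinning a Gamma Observation

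Let $A_t$ have a Gamma law with shape $t/2$. Given $X=x$, the ratio $\tilde X/x$ has a $\mathrm{Beta}(\alpha T/2,(1-\alpha)T/2)$ law. As $\alpha\to0$, its density divided by $\alpha$ tends to
$$\tfrac T2\,s^{-1}(1-s)^{T/2-1},\qquad 0<s<1.$$
This has infinite mass near zero, so the logistic loss cannot be integrated against it. The integral does converge once we subtract the first-order Taylor polynomial of the loss. The subtracted part is easy to handle, because $\mathbb E[\tilde X\mid X]=\alpha X$. We now carry out this compensation in general.

### 2.2 Rewinding a General Lévy Process

Let $(A_t)$ be a Lévy process in $\mathbb R^d$ with Gaussian covariance $\Sigma$ and Lévy measure $\nu$. Put $\psi(\theta)=\log\mathbb E e^{\theta\cdot A_1}$ and $\Theta=\{\psi<\infty\}$. A *topic* $\theta\in\Theta$ defines a law $\mathbb P_\theta$ on paths up to time $T$, with density $\exp(\theta\cdot A_T-T\psi(\theta))$. Under $\mathbb P_\theta$ the process is Lévy, with Gaussian covariance $\Sigma$ and Lévy measure $e^{\theta\cdot z}\nu(dz)$.

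As in WFL, an example is generated by drawing a label $Y\in\{1,\dots,K\}$, where $K\ge2$, then a topic given $Y$, and then $X=A_T$. The density above depends only on $X$, so conditional laws given $X$ do not depend on the topic.

Let $\mathcal J=(J_1,J_2,\dots)$ list the jump sizes on $[0,T]$ by decreasing norm. The sum $Q=\sum_j|J_j|^2$ is almost surely finite.

**Lemma 1.** *Given $X=x$ and $\mathcal J$, the variable $\tilde X=A_{\alpha T}$ is distributed as*
$$\alpha x+\sqrt{\alpha(1-\alpha)}\,G+\sum_{j\ge1}(\xi_j-\alpha)J_j,\tag{1}$$
*where $G\sim\mathcal N(0,T\Sigma)$ and the $\xi_j\sim\mathrm{Bernoulli}(\alpha)$ are all independent.*

*Proof.* Construct the jumps by drawing their sizes and attaching independent uniform times $TU_j$. Let $W$ be the Brownian part. In the Lévy–Itô decomposition of $A_{\alpha T}-\alpha A_T$, the drift and the compensators cancel, leaving
$$W_{\alpha T}-\alpha W_T+\sum_j(1\{U_j\le\alpha\}-\alpha)J_j.$$
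The Brownian bridge and the $U_j$ are independent of each other and of $(W_T,\mathcal J)$, and the latter pair determines $X$. ∎

Fix a regular conditional law of $\mathcal J$ given $X=x$. Then (1) defines a version of the thinning kernel for all $\alpha$ at once, and we use it throughout. Define the *conditional jump measure*
$$N_x(E)=\mathbb E\big[\#\{j:J_j\in E\}\mid X=x\big].$$
Mecke's formula (Last and Penrose, 2017, Theorem 4.1) gives $\mathbb E\sum_jF(J_j,X)=T\int\mathbb EF(z,X+z)\,\nu(dz)$ for $F\ge0$. So if $A_T$ has a density or mass function $h$, then for almost every $x$,
$$N_x(dz)=T\,\frac{h(x-z)}{h(x)}\,\nu(dz).\tag{2}$$
Our theorems do not require $h$ to exist. For smooth $f$, set
$$\mathcal G_xf=\nabla f(0)\cdot x+\frac T2\operatorname{tr}\big(\Sigma\nabla^2f(0)\big)+\int\big[f(z)-f(0)-\nabla f(0)\cdot z\big]N_x(dz).$$
For a fixed integer $m\ge0$, write
$$\|f\|_r=\max_{|\gamma|\le r}\sup_z\frac{|\partial^\gamma f(z)|}{(1+|z|)^m},\qquad \omega_M(x)=\mathbb E\big[(1+|x|^2+Q)^M\mid X=x\big].$$

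**Lemma 2.** *There are $c$ and $M$, depending only on $d$, $m$ and $T\Sigma$, such that whenever $f\in C^4$, $\|f\|_4<\infty$, $\omega_M(x)<\infty$ and $0<\alpha<1$,*
$$\big|\mathbb E[f(\tilde X)\mid X=x]-f(0)-\alpha\,\mathcal G_xf\big|\le c\,\alpha^2\|f\|_4\,\omega_M(x),\qquad |\mathcal G_xf|\le c\,\|f\|_2\,\omega_M(x).$$

The proof is in Section 5.

### 2.3 The Limiting Classifier

Given a feature map $\phi:\mathbb R^d\to\mathbb R^p$, the logistic loss is
$$\ell(\beta;z,y)=\log\sum_{k=1}^Ke^{\beta_k\cdot\phi(z)}-\beta_y\cdot\phi(z).$$
Adding the same vector to every $\beta_k$ leaves it unchanged, so we work on $\mathcal B=\{\beta\in\mathbb R^{p\times K}:\sum_k\beta_k=0\}$.

**Assumption 1** (moments and smoothness). *Under some topic, $A_1$ has moments of all orders. The map $\phi$ is $C^4$, and its derivatives of order at most four grow at most polynomially.*

Finite moments are also assumed by WFL, and they are automatic if $\Theta$ has an interior point. Under such a topic, the cumulants $T\int|z|^{2j}e^{\theta\cdot z}\nu(dz)$ of $Q$ are finite (Sato, 1999, Theorem 25.3). The laws $\mathbb P_\theta$ are equivalent. Hence, under any distribution of topics, almost every input $x$ is *regular*, meaning that $\omega_M(x)<\infty$ for all $M$.

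Fix training data $(X^{(i)},Y^{(i)})_{i\le n}$. Let $\hat\beta(\alpha,B)$ minimize $\sum_{i\le n}\sum_{b\le B}\ell(\beta;\tilde X^{(i,b)},Y^{(i)})$, where the pseudo-examples are drawn independently. Let $\hat\beta(\alpha)$ minimize
$$L_\alpha(\beta)=\sum_{i=1}^n\mathbb E\big[\ell(\beta;\tilde X,Y^{(i)})\mid X=X^{(i)}\big].$$

At $\alpha=0$ this becomes $L_0(\beta)=\sum_i\ell(\beta;0,Y^{(i)})$. Let $\mathcal B_0$ be its set of minimizers, and let $w$ be the vector of class probabilities that any $\beta\in\mathcal B_0$ assigns to the input $0$. There are two cases.

- If $\phi(0)=0$, then $\mathcal B_0=\mathcal B$ and $w_k=1/K$.
- If $\phi(0)\ne0$, as with an intercept, we assume that every class occurs in the sample. Then $\mathcal B_0$ consists of the $\beta$ for which these probabilities equal the class frequencies, so $w=\hat\pi$.

In both cases $\mathcal B_0$ is a translate of $\mathcal T=\{\delta\in\mathcal B:\delta_k\cdot\phi(0)=0\text{ for all }k\}$.

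The limiting loss is $\rho(\beta;x,y)=\mathcal G_x\ell(\beta;\cdot,y)$, and we put $\rho_n(\beta)=\sum_i\rho(\beta;X^{(i)},Y^{(i)})$. To make it explicit, let $\bar\beta=\sum_kw_k\beta_k$, let $D$ be the Jacobian of $\phi$ at $0$, and set
$$R(\beta;z)=\log\sum_kw_k\,e^{(\beta_k-\bar\beta)\cdot(\phi(z)-\phi(0))}\ \ge 0.$$
For $\beta\in\mathcal B_0$ we have $\ell(\beta;z,y)-\ell(\beta;0,y)=(\bar\beta-\beta_y)\cdot(\phi(z)-\phi(0))+R(\beta;z)$. Both $R$ and $\nabla_zR$ vanish at $z=0$. Therefore, on $\mathcal B_0$,
$$\rho(\beta;x,y)=(\bar\beta-\beta_y)\cdot\mathcal G_x\phi+\frac T2\sum_kw_k\big|\Sigma^{1/2}D^\top(\beta_k-\bar\beta)\big|^2+\int R(\beta;z)\,N_x(dz),\tag{3}$$
which is convex. For $\phi(x)=x$ we have $\mathcal G_x\phi=x$. If also $N_x$ is finite, (3) is the loss of WFL up to a constant.

Say that the training data *overlap* if every nonzero $\delta\in\mathcal T$ with $\Sigma D^\top\delta_k=0$ for all $k$ satisfies
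$$\sum_i\int\max_k\,(\delta_k-\bar\delta)\cdot\phi(z)\,N_{X^{(i)}}(dz)\ >\ \sum_i(\delta_{Y^{(i)}}-\bar\delta)\cdot\mathcal G_{X^{(i)}}\phi.\tag{4}$$
The left side may be infinite. This is the analogue of the condition of Albert and Anderson (1984) for ordinary logistic regression. Some such condition is needed even in the setting of WFL, where it is left implicit (see Section 3.1).

**Theorem 3** (strong thinning). *Suppose that Assumption 1 holds and the training inputs are regular.*

*(a) Locally uniformly on $\mathcal B$, we have $\alpha^{-1}(L_\alpha-L_0)\to\rho_n$. Every limit point of minimizers of $L_\alpha$, as $\alpha\to0$, minimizes $\rho_n$ over $\mathcal B_0$.*

*(b) The loss $\rho_n$ has a unique minimizer $\hat\beta_0$ over $\mathcal B_0$ if and only if the data overlap.*

*(c) If the data overlap, there are $C,\alpha_0,\varepsilon_0>0$, depending on the data, with the following property. For $0<\alpha\le\alpha_0$, the minimizer $\hat\beta(\alpha)$ exists, is unique, and satisfies*
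$$|\hat\beta(\alpha)-\hat\beta_0|\le C\alpha.$$
*Moreover, for all $B\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\mathbb P\Big[\hat\beta(\alpha,B)\text{ exists, is unique, and }|\hat\beta(\alpha,B)-\hat\beta(\alpha)|\le\varepsilon\Big]\ge1-\frac{C}{\alpha B\varepsilon^2}.$$

*(d) Let $\phi(x)=x$, and drop Assumption 1 and regularity. Then $\rho_n$ is finite on $\mathcal B$ if and only if*
$$\sum_i\int\min(|z|,|z|^2)\,N_{X^{(i)}}(dz)<\infty.\tag{5}$$
*Under (5), parts (a) and (b) still hold. If the data also overlap, minimizers of $L_\alpha$ exist for small $\alpha$ and converge to $\hat\beta_0$.*

We prove this in Section 5.

### 2.4 Thinning Reduces Variance

We now let $n$ grow, in a model where the generative fit is available for comparison.

**Assumption 2** (one topic per class). *The examples are i.i.d., with $\mathbb P[Y=k]=\pi_k>0$. Class $k$ has the single topic $\theta_k$, and $\theta_1,\dots,\theta_K$ are distinct interior points of $\Theta$. No nonzero linear function of $A_1$ is almost surely constant. The features are $\phi(x)=(1,x)$.*

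Here $\mathbb P[Y=k\mid A_t=z]\propto\pi_ke^{\theta_k\cdot z-t\psi(\theta_k)}$. The logistic model is thus correct at every time, with the same slope contrasts $\eta=(\theta_k-\theta_K)_{k<K}$. We do not need the condition of WFL that $\psi$ be constant across topics.

Let $\hat\eta_\alpha$ denote the slope contrasts of $\hat\beta(\alpha)$ for $0<\alpha\le1$, and those of $\hat\beta_0$ for $\alpha=0$. In particular, $\hat\eta_1$ is ordinary logistic regression. The generative maximum likelihood estimate $\hat\theta_k$ equates $T\nabla\psi(\hat\theta_k)$ with the mean input of class $k$. Write $\hat\eta_{\rm gen}$ for its contrasts and $V_{\rm gen}$ for their asymptotic covariance.

From now on, a direction for $\eta$ is written $\delta=(\delta_1,\dots,\delta_K)\in\mathbb R^{d\times K}$ with $\delta_K=0$. Let $r_t(\delta)$ be the residual of $\delta_Y\cdot A_t$ after $L^2$ projection onto the variables of the form $c(Y)+g(A_t)$. It is linear in $\delta$, so $r_t(\delta)=\delta\cdot r_t$ for a random vector $r_t$. For $0<\alpha\le1$, define
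$$I_t=\operatorname{Cov}(r_t),\qquad H_\alpha=\frac{I_{\alpha T}}{\alpha},\qquad s_\alpha=\frac{\mathbb E[r_{\alpha T}\mid X,Y]}{\alpha}.$$
The loss (3) now depends only on $w$ and the slope contrasts, and we write it as $\rho_w(\eta;x,y)$. With derivatives taken at the true $\eta$, define
$$H_0=\mathbb E\nabla^2\rho_\pi,\qquad s_0=-\nabla\rho_\pi+\mathbb E[\nabla\rho_\pi\mid Y].$$
We write $U\prec V$ when $V-U$ is positive definite, and $U\preceq V$ when it is positive semidefinite.

**Theorem 4.** *Under Assumption 2, for every $\alpha\in[0,1]$,*
$$\sqrt n(\hat\eta_\alpha-\eta)\Rightarrow\mathcal N(0,V_\alpha),\qquad V_\alpha=H_\alpha^{-1}\operatorname{Cov}(s_\alpha)H_\alpha^{-1}.$$
*The matrices $H_\alpha^{-1}$ are strictly increasing in $\alpha$, and*
$$V_{\rm gen}\prec V_\alpha\prec H_\alpha^{-1}\prec V_1\quad(0<\alpha<1),\qquad V_{\rm gen}\preceq V_0\preceq H_0^{-1}\prec V_1.$$
*Also $V_\alpha\to V_0$ as $\alpha\to0$. Finally, $V_0=V_{\rm gen}$ if and only if, within each class, $s_0$ is almost surely an affine function of $X$.*

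The proof is in Section 6. The gain is largest for informative inputs.

**Corollary 5.** *Fix the topics, $\pi$ and $t>0$, and let $T\to\infty$ with $\alpha=t/T$. Then $V_\alpha=O(1/T)$, whereas the smallest eigenvalue of $V_1$ grows at least exponentially in $T$.*

*Proof.* The first claim follows from $V_\alpha\preceq(t/T)I_t^{-1}$. For the second, we have $V_1=I_T^{-1}$. With $P_k=\mathbb P[Y=k\mid X]$,
$$\delta^\top I_T\delta\le\mathbb E\operatorname{Var}(\delta_Y\cdot X\mid X)\le\sum_{k<l}\mathbb E\Big[\sqrt{P_kP_l}\,\big((\delta_k-\delta_l)\cdot X\big)^2\Big].$$
Put $\theta_{kl}=(\theta_k+\theta_l)/2$ and $c_{kl}=(\psi(\theta_k)+\psi(\theta_l))/2-\psi(\theta_{kl})$, which is positive by strict convexity. The $(k,l)$ term equals $\sqrt{\pi_k\pi_l}\,e^{-Tc_{kl}}\,\mathbb E_{\theta_{kl}}((\delta_k-\delta_l)\cdot X)^2$. This is $O(T^2e^{-Tc_{kl}}|\delta|^2)$. ∎

**Remark.** Theorem 4 does not extend to arbitrary mixtures of topics, even when the logistic model is correct. Take $K=2$ and standard Brownian motion on $\mathbb R$. Let the topic be $\pm\tau$ with equal probability, independently of $Y$, so that $X$ has variance $v=T+T^2\tau^2$. Then $V_1=1/(\pi_1\pi_2v)$. By (3), $\hat\eta_0$ is the difference of the class means divided by $T$. Hence $V_0/V_1=(1+T\tau^2)^2$.

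### 2.5 When the Limit Is a Generative Fit

Call the process *Gaussian–Poisson* if the nonzero points of $\operatorname{supp}\nu$ are linearly independent modulo the range of $\Sigma$. Up to a drift and a linear change of coordinates, such a process consists of independent Brownian motions and Poisson processes.

Let $\Lambda z=((\theta_k-\theta_K)\cdot z)_{k<K}$. For $\lambda\in\mathbb R^{K-1}$, let $E_\lambda$ be the span of $\{z\in\operatorname{supp}\nu:\Lambda z=\lambda\}$, enlarged by the range of $\Sigma$ when $\lambda=0$.

**Theorem 6.** *Under Assumption 2, $V_0=V_{\rm gen}$ if and only if the sum of the subspaces $E_\lambda$ is direct. Moreover:*

*(a) For a Gaussian–Poisson process this holds for all topics, and almost surely $\hat\eta_0=\hat\eta_{\rm gen}$ whenever the latter exists.*

*(b) For every other process, $V_0\ne V_{\rm gen}$ for all $(\theta_1,\dots,\theta_K)$ outside a finite union of proper linear subspaces.*

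*Proof.* Let $q_k(z)=\pi_ke^{\theta_k\cdot z}/\sum_l\pi_le^{\theta_l\cdot z}$ and $g_k(x)=\int(q_k(z)-\pi_k)\,z\,N_x(dz)$. By (3), $\delta\cdot\nabla\rho_\pi(\eta;x,y)$ equals $\sum_{k<K}\delta_k\cdot g_k(x)$ plus an affine function of $x$. By Theorem 4, $V_0=V_{\rm gen}$ therefore holds exactly when there are matrices $M_k$, $k<K$, making each $g_k(X)-M_kX$ almost surely constant.

The laws of $X$ for $\theta$ in the interior of $\Theta$ form a complete family. So $g_k(X)-M_kX$ is constant if and only if its mean
$$T\int(q_k(z)-\pi_k)\,z\,e^{\theta\cdot z}\nu(dz)-TM_k\nabla\psi(\theta)$$
does not depend on $\theta$. Since $\nabla^2\psi(\theta)=\Sigma+\int zz^\top e^{\theta\cdot z}\nu(dz)$, this is equivalent to
$$\int\big[(q_k(z)-\pi_k)z-M_kz\big]z^\top e^{\theta\cdot z}\nu(dz)-M_k\Sigma=0\quad\text{for all interior }\theta.$$
The left side is the Laplace transform of a matrix of signed measures whose atom at the origin is $-M_k\Sigma$. By uniqueness of Laplace transforms and continuity in $z$, it vanishes if and only if
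$$M_k\Sigma=0,\qquad M_kz=(q_k(z)-\pi_k)z\quad\text{for all }z\in\operatorname{supp}\nu.\tag{6}$$

The vector $(q_k(z)-\pi_k)_{k<K}$ is an injective function of $\Lambda z$, and it vanishes when $\Lambda z=0$. Thus (6) places the $E_\lambda$ in joint eigenspaces of $(M_k)$ with distinct tuples of eigenvalues. Any finitely many such spaces are independent, since a generic linear combination of the $M_k$ has distinct eigenvalues on them. Conversely, if the sum is direct, (6) defines $M_k$ on that sum, and any linear extension will do. This proves the criterion.

For (a), the sum is clearly direct. The number of jumps of each size is an affine function of $X$, so $N_x$ and $\nabla\rho_w$ are affine in $x$. Since $\mathbb E_{\hat\theta_k}X$ is the mean input of class $k$,
$$\nabla\rho_n=n\sum_k\hat\pi_k\,\mathbb E_{\hat\theta_k}\nabla\rho_{\hat\pi}(\,\cdot\,;X,k).$$
This vanishes at $\hat\eta_{\rm gen}$, by identity (10) of Section 6 applied to the topics $\hat\theta_k$. When the $\hat\theta_k$ exist, every jump size has a positive total count. These sizes and the range of $\Sigma$ span $\mathbb R^d$, so $\rho_n$ is strictly convex and $\hat\eta_0=\hat\eta_{\rm gen}$.

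For (b), choose finitely many distinct nonzero $z_j\in\operatorname{supp}\nu$ that are dependent modulo the range of $\Sigma$. The sum can be direct only if some $\Lambda z_j=0$, or $\Lambda z_i=\Lambda z_j$ for some $i\ne j$. Each of these equations confines the topics to a proper subspace. ∎

## 3 Examples

In applying Theorem 3 below, we take $\phi(x)=x$.

### 3.1 Brownian and Poisson Processes

These two cases show that both rates in Theorem 3(c) are sharp. Let $d=1$ and $K=2$.

For standard Brownian motion with $T=1$, take the training examples $(x,1)$ and $(-x,2)$, where $x\ne0$. The pseudo-examples have laws $\mathcal N(\pm\alpha x,\alpha(1-\alpha))$. Their log-odds are exactly linear, with slope $2x/(1-\alpha)$. This is the fitted contrast, and its distance from the limit has order $\alpha$.

For the Poisson process, take the examples $(1,1)$ and $(1,2)$. The fitted contrast is $\log(B_1/B_2)$, where $B_1$ and $B_2$ are independent $\mathrm{Binomial}(B,\alpha)$ variables. If $\alpha\to0$ and $\alpha B\to\infty$, this contrast times $\sqrt{\alpha B}$ tends in law to $\mathcal N(0,2)$. If $\alpha B$ stays bounded, the fit is undefined with probability bounded away from zero.

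For Poisson word counts in $\mathbb R^d$, the measure $N_x$ puts mass $x_j$ on the $j$th basis vector. Condition (4) reads
$$\sum_{i,j}\Big(\max_k\delta_{kj}-\delta_{Y^{(i)}j}\Big)X_j^{(i)}>0.\tag{7}$$
So the data overlap exactly when every word occurs in every class.

### 3.2 Gamma Process

Let the coordinates be independent Gamma processes with shape $t/2$. Applying (2) to each coordinate, (3) becomes
$$\rho(\beta;x,y)=-\beta_y\cdot x+\frac T2\sum_{j=1}^d\int_0^1\log\Big(\frac1K\sum_ke^{\beta_{kj}x_js}\Big)(1-s)^{T/2-1}\,\frac{ds}s.$$
Condition (4) is again (7). All coordinates are positive, so the limit exists whenever every class occurs, even for linearly separable data.

Under Assumption 2, the map $\Lambda$ is injective on some coordinate axis, and that axis lies in infinitely many $E_\lambda$. Strong thinning thus always improves on logistic regression here, but it never attains $V_{\rm gen}$.

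### 3.3 Cauchy Process

The Cauchy process has unbounded variation and no mean. It has no nontrivial topics, but its bridges still define an augmentation scheme, with
$$N_x(dz)=\frac{T\,(T^2+x^2)}{\pi z^2\,\big(T^2+(x-z)^2\big)}\,dz.$$
Condition (5) holds. The left side of (4) is infinite, because $\int|z|\,N_x(dz)=\infty$. By Theorem 3(d), the limit exists for every labeling of the inputs.

## 4 Discussion

Strong thinning is governed by the conditional jump measure $N_x$, whether or not that measure is finite. With one topic per class, its variance lies between those of the generative and discriminative fits. It reaches the generative bound only under the geometric condition of Theorem 6.

Two questions remain. The upper bound $H_\alpha^{-1}$ is monotone in $\alpha$, but we do not know when $V_\alpha$ itself is monotone. With several topics per class, thinning can increase variance as well as bias, and it would be useful to characterize the mixtures for which it helps.

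## 5 Appendix: Proof of Theorem 3

**Proof of Lemma 2.** We use a telescoping argument of Lindeberg type. Condition on $\mathcal J$, and write $\lesssim$ for inequality up to a factor $c(1+|x|^2+Q)^M$. Let
$$\zeta_0=\alpha x+\sqrt{\alpha(1-\alpha)}\,G,\qquad\zeta_j=(\xi_j-\alpha)J_j,\qquad Z_j=\zeta_0+\dots+\zeta_j,\qquad Z_{-1}=0.$$
By Hoeffding's inequality, every fixed moment of $Z_j$ is $\lesssim1$, uniformly in $j$ and $\alpha$.

Put $a_j=|\mathbb E\zeta_j|+\mathbb E[|\zeta_j|^2(1+|\zeta_j|)^m]$. Then $a_0\lesssim\alpha$, and $a_j\le\alpha|J_j|^2(1+\sqrt Q)^m$ for $j\ge1$. Hence $\sum_ja_j\lesssim\alpha$.

The operator $\mathcal D_jg(z)=\mathbb Eg(z+\zeta_j)-g(z)$ commutes with derivatives. Taylor's theorem and the inequality $1+|z+u|\le(1+|z|)(1+|u|)$ give $\|\mathcal D_jg\|_r\le c\,a_j\|g\|_{r+2}$. By independence,
$$\mathbb Eg(Z_j)-g(0)=\sum_{i=0}^j\mathbb E(\mathcal D_ig)(Z_{i-1}).\tag{8}$$
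It follows that $|\mathbb Eg(Z_j)-g(0)|\lesssim\alpha\|g\|_2$ for all $j$.

Now write (8) for $f$, and apply the last bound to each $g=\mathcal D_if$. Letting $j\to\infty$, which the moment bounds justify, we obtain
$$\Big|\mathbb Ef(\tilde X)-f(0)-\sum_{i\ge0}\mathcal D_if(0)\Big|\lesssim\alpha\sum_ia_i\|f\|_4\lesssim\alpha^2\|f\|_4.$$

It remains to evaluate the single terms. Let $f_*(z)=f(z)-f(0)-\nabla f(0)\cdot z$, so that $|\nabla f_*(z)|\le c|z|(1+|z|)^m\|f\|_2$. For $i\ge1$,
$$\mathcal D_if(0)=\alpha f_*((1-\alpha)J_i)+(1-\alpha)f_*(-\alpha J_i).$$
This differs from $\alpha f_*(J_i)$ by at most $c\alpha^2|J_i|^2(1+|J_i|)^m\|f\|_2$.

For $i=0$, expand $f$ to third order. We have $\mathbb E\zeta_0=\alpha x$. The difference $\mathbb E\zeta_0\zeta_0^\top-\alpha T\Sigma$, the mixed third moments of $\zeta_0$, and $\mathbb E[|\zeta_0|^4(1+|\zeta_0|)^m]$ are all $\lesssim\alpha^2$ in size. Thus
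$$\Big|\mathcal D_0f(0)-\alpha\nabla f(0)\cdot x-\tfrac{\alpha T}2\operatorname{tr}(\Sigma\nabla^2f(0))\Big|\lesssim\alpha^2\|f\|_4.$$
Summing over $i$ and averaging over $\mathcal J$ proves the first inequality. The second follows from $\sum_i|f_*(J_i)|\lesssim\|f\|_2$. ∎

We will use the following fact several times. It is proved by comparing the value at the center of a sphere with the values on the sphere.

> **(F)** Let $F$ be convex and $C^2$, with $\nabla^2F\succeq\kappa I$ on the closed ball of radius $r$ about $\beta'$. If $|\nabla F(\beta')|<\kappa r/2$, then $F$ has a unique minimizer, and it lies within $2|\nabla F(\beta')|/\kappa$ of $\beta'$.

**Part (a).** All derivatives of positive order of the log-sum-exp function are bounded. So each $\beta$-derivative of $\ell$, as a function of $z$, has finite norm $\|\cdot\|_4$ for some $m$, locally uniformly in $\beta$. By Lemma 2, $\rho_n$ is smooth and
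$$F_\alpha:=\frac{L_\alpha-\min L_0}{\alpha}=\frac{L_0-\min L_0}\alpha+\rho_n+e_\alpha,\tag{9}$$
where $e_\alpha$ and its first two derivatives are $O(\alpha)$ on compact sets.

Suppose that minimizers $\beta_\alpha$ tend to $\beta_*$ along a sequence $\alpha\to0$. Since $L_\alpha\to L_0$ locally uniformly, $\beta_*\in\mathcal B_0$. For any $\beta\in\mathcal B_0$,
$$\rho_n(\beta_\alpha)+e_\alpha(\beta_\alpha)\le F_\alpha(\beta_\alpha)\le F_\alpha(\beta)=\rho_n(\beta)+e_\alpha(\beta).$$
Hence $\rho_n(\beta_*)\le\rho_n(\beta)$.

**Part (b).** A finite convex function has a nonempty bounded set of minimizers if and only if its slope at infinity is positive in every nonzero direction (Rockafellar, 1970, Theorem 27.1). We compute this slope for (3) in a direction $\delta\in\mathcal T$.

Because $\sum_k\delta_k=0$, the quadratic term makes the slope infinite unless $\Sigma D^\top\delta_k=0$ for all $k$. In that case the quadratic term is constant along $\delta$. Also, as $s\to\infty$,
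$$\frac{R(\beta+s\delta;z)-R(\beta;z)}s\ \uparrow\ \max_k(\delta_k-\bar\delta)\cdot\phi(z).$$
By monotone convergence, the slope is then the left side of (4) minus the right side. So overlap is equivalent to the set of minimizers being nonempty and bounded.

Overlap also forces strict convexity. Suppose that $\rho_n$ is affine on a segment with direction $\delta\ne0$. Then $\Sigma D^\top\delta_k=0$ for all $k$, and $\delta_k\cdot\phi(z)$ does not depend on $k$ for $\sum_iN_{X^{(i)}}$-almost every $z$. The left side of (4) then vanishes for both $\delta$ and $-\delta$. The right side is odd in $\delta$, so (4) fails for one of them. The same argument, applied to second derivatives, shows that $\nabla^2\rho_n$ is positive definite on $\mathcal T$ at each point of $\mathcal B_0$.

**Part (c).** At every point, $\nabla^2L_0$ is positive semidefinite with kernel $\mathcal T$. Write $\delta=u+v$, with $u\in\mathcal T$ and $v$ in its orthogonal complement $\mathcal T^\perp$ within $\mathcal B$. On a small closed ball $U$ about $\hat\beta_0$, there are $\kappa,c,C>0$ such that
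$$\delta^\top\nabla^2L_0\,\delta\ge c|v|^2,\qquad\delta^\top\nabla^2\rho_n\,\delta\ge3\kappa|u|^2-C|v|^2.$$
In the second bound the cross term has been absorbed by Young's inequality. By (9), $\nabla^2F_\alpha\succeq2\kappa I$ on $U$ for small $\alpha$.

Optimality gives $\nabla\rho_n(\hat\beta_0)\in\mathcal T^\perp$. We can therefore solve $\nabla^2L_0(\hat\beta_0)v_0=-\nabla\rho_n(\hat\beta_0)$. Since $\nabla L_0(\hat\beta_0)=0$, (9) yields $\nabla F_\alpha(\hat\beta_0+\alpha v_0)=O(\alpha)$. The function $F_\alpha$ is convex, so (F) gives the first claim.

For finite $B$, put $g_i(\beta;z)=\ell(\beta;z,Y^{(i)})-\ell(\beta;0,Y^{(i)})$. Then $\hat\beta(\alpha,B)$ minimizes the convex function $F_\alpha+\Xi$, where
$$\Xi(\beta)=\frac1{\alpha B}\sum_{i,b}\Big(g_i(\beta;\tilde X^{(i,b)})-\mathbb Eg_i(\beta;\tilde X^{(i,b)})\Big)$$
and expectations are over the thinning. Each derivative $\partial_\beta^\gamma g_i$ vanishes at $z=0$. Lemma 2, applied to its square, shows that its second moment is $O(\alpha)$ uniformly on $U$. By independence, $\mathbb E|\partial^\gamma\Xi(\beta)|^2\le C_\gamma/(\alpha B)$.

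Integrating over $U$ and using the Sobolev embedding $H^s(U)\subset C^2(U)$ for large $s$, we get $\mathbb E\|\Xi\|_{C^2(U)}^2\le C/(\alpha B)$. So, outside an event of probability at most $C'/(\alpha B\varepsilon^2)$, the gradient and Hessian of $\Xi$ have norm at most $\kappa\varepsilon/2$ on $U$. For small $\varepsilon$, applying (F) at $\hat\beta(\alpha)$ gives the second claim.

**Part (d).** For $\phi(x)=x$ we have $0\le R(\beta;z)\le c_\beta\min(|z|,|z|^2)$. Conversely, let $\beta_1=-\beta_2$ be the $j$th basis vector and let the other $\beta_k$ vanish. Then $R(\beta;z)\ge c\min(|z_j|,z_j^2)$. So $\rho_n$ is finite exactly when (5) holds.

The function $f=\ell(\beta;\cdot,y)$ has bounded first and second derivatives. Hence $\sup|\mathcal D_jf|\le c\alpha\min(|J_j|,|J_j|^2)$ for $j\ge1$, and (8) gives
$$\alpha^{-1}\big|\mathbb E[f(\tilde X)\mid X=x,\mathcal J]-f(0)\big|\le c\Big(1+|x|^2+\sum_j\min(|J_j|,|J_j|^2)\Big).$$
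The expansion given $\mathcal J$ in the proof of Lemma 2 used only $Q<\infty$. Under (5), dominated convergence therefore gives $\alpha^{-1}(L_\alpha-L_0)\to\rho_n$ pointwise.

Here $L_0$ is constant, so these functions are convex and the convergence is locally uniform (Rockafellar, 1970, Theorem 10.8). The arguments for (a) and (b) now apply, with $e_\alpha=o(1)$. Under overlap, fix any sphere about $\hat\beta_0$. For small $\alpha$, the function $L_\alpha$ is larger everywhere on the sphere than at the center. By convexity it has minimizers, and they all lie inside the sphere. ∎

## 6 Appendix: Proof of Theorem 4

Split $[0,t]$ into $m$ equal intervals, with increments $Z_1,\dots,Z_m$. For a fixed topic, let $\operatorname{dist}_m(g)$ be the $L^2$ distance from $g(A_t)$ to the variables of the form $\sum_jg_j(Z_j)$.

**Lemma 7.** *If $t=\alpha T$ with $0<\alpha<1$, and $g(A_t)\in L^2$, then*
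$$\operatorname{Var}\mathbb E[g(A_t)\mid A_T]\le\alpha\operatorname{Var}g(A_t)-\alpha(1-\alpha)\operatorname{dist}_m(g)^2.$$

*Proof.* Let $M$ be a multiple of $m$. Put $M'=\lfloor M/\alpha\rfloor$, $a=M/M'$ and $T'=t/a\le T$. View $g(A_t)$ as a symmetric function of $M$ increments of length $t/M$. Let $v_j$ be the total variance of the terms of order $j$ in its Hoeffding decomposition. Let $\bar g$ be the U-statistic with this kernel, formed from the $M'$ increments in $[0,T']$. Hoeffding's (1948) formula gives
$$\operatorname{Var}\bar g=\sum_{j=1}^M\frac{\binom Mj}{\binom{M'}j}\,v_j\le\sum_ja^jv_j\le a\operatorname{Var}g(A_t)-a(1-a)\sum_{j\ge2}v_j.$$
Since $m$ divides $M$, we have $\sum_{j\ge2}v_j=\operatorname{dist}_M(g)^2\ge\operatorname{dist}_m(g)^2$. By exchangeability, $\mathbb E[g(A_t)\mid A_T]=\mathbb E[\bar g\mid A_T]$, whose variance is at most $\operatorname{Var}\bar g$. Now let $M\to\infty$, so that $a\to\alpha$. ∎

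**Lemma 8.** *Let $\delta\ne0$, $t>0$ and $m=2K-1$. Then $\operatorname{dist}_m(r_t(\delta))>0$ in at least one class. In particular, $I_t\succ0$.*

*Proof.* Write $\mathbb E_k$ for expectation in class $k$, and suppose the claim fails. By symmetry and $\mathbb E[r_t\mid Y]=0$, in each class $k$ we have $r_t(\delta)=\sum_jg_k(Z_j)$ with $\mathbb E_kg_k(Z_1)=0$.

The posterior of $Y$ given the increments depends only on $A_t$. Hence $\mathbb E[r_t\mid Z_1,\dots,Z_m]=\mathbb E[r_t\mid A_t]=0$. For bounded functions $f_1,\dots,f_m$ of one increment, it follows that
$$0=\mathbb E\Big[r_t(\delta)\prod_jf_j(Z_j)\Big]=\sum_l\pi_l\sum_j\mathbb E_l[g_lf_j]\prod_{i\ne j}\mathbb E_lf_i.$$

Fix $k$. The laws of an increment differ across classes. So for each $l\ne k$ there is a bounded $f$ with $\mathbb E_lf=0$ and $\mathbb E_kf=1$. Use each of these functions twice among $f_1,\dots,f_{m-1}$, and let $f_m$ be any bounded function with $\mathbb E_kf_m=0$. Every term then vanishes except $\pi_k\mathbb E_k[g_kf_m]$. As $f_m$ was arbitrary, $g_k=0$.

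Thus $r_t(\delta)=0$. Because the class laws are equivalent, $\delta_k\cdot A_t=c(k)+g(A_t)$ almost surely for every $k$. Subtracting the case $k=K$ shows that each $\delta_k\cdot A_t$ is constant. So $\delta=0$, a contradiction. ∎

**Asymptotic normality for $\alpha>0$.** Let $t=\alpha T$, and let $\beta^t$ be the true logistic parameter at time $t$. The criterion $L_\alpha/n$ is an average of i.i.d. smooth convex functions. Its mean is the logistic risk at time $t$, which is minimized at $\beta^t$.

The slope scores at $\beta^t$ are $\delta_Y\cdot A_t-\mathbb E[\delta_Y\cdot A_t\mid A_t]$, and the intercept scores are $c(Y)-\mathbb E[c(Y)\mid A_t]$. Hence $r_t$ is the slope score minus its projection onto the intercept scores. Its covariance $I_t$ is the Schur complement of the intercept block in the Fisher information. That block and $I_t$ are positive definite, so the Fisher information is too.

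By the uniform law of large numbers, the empirical Hessian converges locally uniformly to the Hessian of the risk. The empirical gradient at $\beta^t$ is $O_P(n^{-1/2})$. Fact (F), a Taylor expansion and block inversion give
$$\sqrt n(\hat\eta_\alpha-\eta)=\frac1{\sqrt n}\sum_iH_\alpha^{-1}s_\alpha(X^{(i)},Y^{(i)})+o_P(1).$$

**Upper bounds.** Let $0<\alpha<1$. Apply Lemmas 7 and 8 within each class, where $r_t$ is centered. This gives $\operatorname{Cov}(s_\alpha)\prec\alpha^{-1}I_t=H_\alpha$, and so $V_\alpha\prec H_\alpha^{-1}$.

Next let $t<t'\le T$ and $\delta\ne0$. The law of $A_t$ given $A_{t'}$ is the same in all classes, and by Lemma 1 its mean is $(t/t')A_{t'}$. Therefore
$$\frac{t'}t\,\mathbb E[r_t(\delta)\mid A_{t'},Y]=\delta_Y\cdot A_{t'}-c(Y)-g(A_{t'})$$
for some $c$ and $g$. By the definition of $r_{t'}$, the second moment of the right side is at least $\delta^\top I_{t'}\delta$. By Lemmas 7 and 8, that of the left side is strictly less than $(t'/t)\,\delta^\top I_t\delta$. So $I_t/t$ is strictly decreasing, and hence so is $H_\alpha$. In particular, $H_\alpha^{-1}\prec H_1^{-1}=V_1$.

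**Lower bounds.** Let $\mathcal S$ be the space of generative scores $S_\gamma=\gamma_Y\cdot(X-\mathbb E[X\mid Y])$, for $\gamma\in\mathbb R^{d\times K}$. Put $\gamma'=(\gamma_k-\gamma_K)_{k<K}$. The influence function of $\hat\theta_k$ is
$$1\{Y=k\}\,\big(\pi_kT\nabla^2\psi(\theta_k)\big)^{-1}\big(X-\mathbb E[X\mid Y]\big).$$
So the influence function $\chi$ of $\hat\eta_{\rm gen}$ has coordinates in $\mathcal S$ and satisfies $\mathbb E[\chi S_\gamma]=\gamma'$.

Given $Y$, the increment $A_T-A_t$ is independent of $r_t$. Also, $r_t$ is orthogonal to functions of $Y$ and to functions of $A_t$. Hence
$$\mathbb E[s_\alpha S_\gamma]=\alpha^{-1}\mathbb E[r_t\,(\gamma_Y\cdot A_t)]=H_\alpha\gamma'.$$
It follows that $\chi$ is the projection of $H_\alpha^{-1}s_\alpha$ onto $\mathcal S$, and
$$V_\alpha-V_{\rm gen}=\operatorname{Cov}(H_\alpha^{-1}s_\alpha-\chi).$$

Suppose this matrix is singular. Then $\delta\cdot s_\alpha\in\mathcal S$ for some $\delta\ne0$. In class $k$, the residual $r_t(\delta)$ is a function $f_k(A_t)$ of at most linear growth, and we would have $\mathbb E[f_k(A_t)\mid X]=a_k+b_k\cdot X$. This gives $\mathbb E_\theta[f_k(A_t)-a_k-b_k\cdot A_t/\alpha]=0$ for every interior $\theta$. By completeness, every $f_k$ is affine, which contradicts Lemma 8. Thus $V_{\rm gen}\prec V_\alpha$.

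**The limit $\alpha\to0$.** Write $\partial_\delta$ for a derivative in the slopes and $\partial_c$ for one in the intercepts. As $t=\alpha T\to0$, the parameter $\beta^t$ tends to a limit $\beta^0$, which has slope contrasts $\eta$ and assigns probabilities $\pi$ to the input $0$. Each $\omega_M(X)$ has moments of all orders, so the estimates of Lemma 2 hold in $L^2$.

The functions $\partial_\delta\ell$, $\partial_\delta^2\ell$ and $\partial_\delta\partial_c\ell$ all vanish at $z=0$. By Lemma 2, the slope block of the Fisher information at time $t$ is therefore $\alpha H_0+o(\alpha)$, and the cross block is $O(\alpha)$. The intercept block has an invertible limit. Taking the Schur complement gives $H_\alpha\to H_0$. It also gives
$$r_t(\delta)=-\partial_\delta\ell(\beta^t;A_t,Y)+\partial_{c_t}\ell(\beta^t;A_t,Y),\qquad c_t=O(\alpha).$$
Applying Lemma 2 once more, we find that in $L^2$,
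$$\delta\cdot s_\alpha=-\partial_\delta\rho_\pi(\eta;X,Y)+\alpha^{-1}\partial_{c_t}\ell(\beta^t;0,Y)+o(1).$$
The middle term depends only on $Y$, and $\mathbb E[s_\alpha\mid Y]=0$. Centering within classes shows that $s_\alpha\to s_0$ in $L^2$.

Since $H_\alpha$ is strictly decreasing, $H_0\succ H_\alpha$ for all $\alpha>0$. Passing to the limit gives $V_\alpha\to V_0$ and $V_0\preceq H_0^{-1}\prec V_1$. It also shows that $\chi$ is the projection of $H_0^{-1}s_0$ onto $\mathcal S$. So $V_0\succeq V_{\rm gen}$, with equality exactly when $s_0$ is affine in $X$ within each class.

**Asymptotic normality for $\alpha=0$.** Let $w$ be any positive probability vector, and put $\mu_k(w)=\mathbb E_{\theta_k}\nabla\rho_w(\eta;X,k)$. Under the prior $w$, the slope score at time $\alpha T$ has mean zero. Dividing by $\alpha$ and using Lemma 2 gives
$$\sum_kw_k\,\mu_k(w)=0.\tag{10}$$
The gradient of $\rho_n/n$ at $\eta$ therefore equals $G_n(\hat\pi)$, where
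$$G_n(w)=\frac1n\sum_i\Big(\nabla\rho_w(\eta;X^{(i)},Y^{(i)})-\mu_{Y^{(i)}}(w)\Big).$$

Each derivative of $\rho_w$ in $(\eta,w)$ is locally dominated by a multiple of some $\omega_M(X)$. By the uniform law of large numbers, the $w$-derivative of $G_n$ tends to zero uniformly near $\pi$. Since $\hat\pi-\pi=O_P(n^{-1/2})$,
$$G_n(\hat\pi)=G_n(\pi)+o_P(n^{-1/2})=-\frac1n\sum_is_0(X^{(i)},Y^{(i)})+o_P(n^{-1/2}).$$
In the same way, the Hessian of $\rho_n/n$ converges locally uniformly to a continuous limit, equal to $H_0\succ0$ at $\eta$. By (F), the minimizer exists and is unique with probability tending to one. A Taylor expansion then shows that $\hat\eta_0$ has influence function $H_0^{-1}s_0$. ∎
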